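# Monte-Carlo Decision Making in Continuous-time Semi-Markov Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The state of a semi-Markov process at time $T$ can be predicted from a number of simulated trajectories that depends neither on the time model nor on the length $N$ at which trajectories are cut. We determine what happens when the process is controlled. Consider $S$ states, $A$ actions, arbitrary unknown holding-time distributions, and a reward in $[0,1]$ for the state occupied at time $T$. Assume that every policy passes $T$ within $N$ transitions with probability at least $1-\epsilon/2$. We prove that the worst-case number of simulated trajectories needed to find an $\epsilon$-optimal policy, or to estimate the optimal value, is
$$\Theta\left(S^2A^2\,\epsilon^{-2}\ln N\right)$$
for $S\ge47$, $A\ge2$, $N\ge(100SA)^8$ and $N^{-SA}\le\epsilon\le(\ln N)^{-2}$. For larger $\epsilon\le1/64$ our bounds differ by a factor $O(\ln N)$. The upper bound needs no smoothness or discretization of time, but its algorithm is not computationally efficient. The lower bound holds for finite mixtures of sharply concentrated Gamma densities.

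## 1 Introduction

Monte Carlo (MC) inference in a semi-Markov process has two costs: the number $M$ of trajectories and their length $N$. Hauskrecht [9] showed that for state prediction these costs separate. The time model and the target time $T$ determine $N$, while $M=O(\epsilon^{-2})$ suffices at constant confidence. He expected the analysis to extend to semi-Markov decision processes (SMDPs).

Later results for discrete time support that expectation. Following a question of Jiang and Agarwal [10], the number of episodes needed to learn a time-homogeneous Markov decision process with total reward at most one was shown to be polylogarithmic in the horizon [14], and then independent of it [12, 15]. Zhou et al. [16] obtain $\tilde O(SA/\epsilon^2+S^8A^3/\epsilon)$ with no dependence on the horizon. Chen [2] shows that the corresponding regret rate must carry an additional, very slowly growing factor. In continuous time, guarantees are available for exponential holding times [6], for Poisson decision epochs [7], and for the long-run average reward of an SMDP [5]. These results do not cover a fixed target time with general time models. There the best action can be a very irregular function of the elapsed time, and each transition law has infinitely many parameters.

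We show that **the separation of $M$ and $N$ fails for decisions, and we determine by how much**. In the parameter range given in the abstract, the optimal $M$ has order $S^2A^2\epsilon^{-2}\ln N$. Thus the number of trajectories is unbounded even for fixed $S$, $A$ and $\epsilon$, and it is quadratic in the number of actions. Nevertheless the time model enters only through $\ln N$. The extra factor $SA\ln N$ has a simple origin. Durations add in any order, so once the successive outcomes of each state-action pair are fixed, the clock depends only on how often each pair has been used. There are at most $(N+1)^{SA}$ such count vectors.

The key result for the upper bound converts any planner that works on stored transitions into a controller with nearly the same performance on the real process. It uses several earlier ideas: trajectories assembled from stored samples [14], paired samples with hidden selector bits [13], subsampling as protection against adaptivity [1], policies that reproduce marginal distributions [4], and entropy bounds under conditioning [3]. Exploration follows the principle of seeking poorly sampled transitions [11]. For the lower bound we store counters in the digits of the clock, as in subset-sum reductions (see [8] for related hardness results). Chen [2] also stores information in the remaining time and obtains a logarithm from a $\chi^2$ mixture bound. Our construction stores order $SA\ln N$ bits and reads them with a constant effect on the reward.

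We first define the model. We then give the algorithm and its analysis, prove the lower bound, and extend both bounds to utilities of accumulated reward.

## 2 Continuous-time Semi-Markov Decision Process

An SMDP has $S$ states, $A$ actions and an initial state $s_0$. Each of the $C=SA$ state-action pairs $c=(s,a)$ has a distribution $P_c$ of *outcomes* $(s',\tau)$, where $s'$ is the next state and $\tau\in[0,\infty)$ is the holding time. On entering $s$, a policy selects $a$ and a fresh outcome is drawn from $P_{s,a}$. If the total of the holding times now exceeds $T$, the trajectory is *complete* and $s_T=s$. Otherwise it continues from $s'$. Policies are measurable, and may be randomized and history dependent.

Given a reward $r(s)\in[0,1]$, let $V(\pi)=\mathbb E^\pi r(s_T)$ and $V^*=\sup_\pi V(\pi)$. A trajectory that never completes earns zero. With one action and an indicator reward, this is the prediction problem of [9].

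**Truncation.** Let $p_N$ be the supremum over policies of the probability that $N$ transitions do not complete the trajectory. As in [9], we assume
$$p_N\le\epsilon/2. \tag{1}$$
This is our only assumption on the time models. For example, if $\mathbb E e^{-\tau}\le e^{-\gamma}$ for every pair, the Chernoff argument of [9] gives $p_N\le e^{T-\gamma N}$.

**Sample complexity.** An MC algorithm knows $S,A,T,r,N,\epsilon$, but not the distributions $P_c$. It simulates trajectories from $s_0$ under adaptively chosen policies, each for at most $N$ transitions. It sees every outcome drawn, including the one that passes $T$.

Let $M^*(S,A,N,\epsilon)$ be the least number of trajectories with which some algorithm, on every problem satisfying (1), returns a policy with $V(\pi)\ge V^*-\epsilon$ with probability at least $2/3$.

## 3 MC Algorithms for Decisions in SMDPs

### 3.1 Planning on Stored Transitions

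Suppose we store $n_c\ge0$ outcomes for each pair. We need a form of truncation that reflects how much of this store a trajectory uses.

**Stopped runs.** Fix an integer $\lambda\ge1$. Let $k=(k_c)$ count the uses of each pair so far. In a *stopped run*, each selection of $c$ is followed by an independent coin toss. With probability
$$\alpha_c(k_c)=\frac{\lambda}{\lambda+(n_c-k_c)_+}$$
the run stops before the outcome is drawn. The run also ends on completion or after $N$ transitions. A path with counts $k$ survives the coins with probability $\rho(k)=\prod_c\prod_{i<k_c}(1-\alpha_c(i))$, which depends only on $k$.

We use two *payoffs*. The first is the indicator of being stopped, with mean $q(\pi)$. The second is $r(s_T)$ on completion and zero otherwise, with mean $R(\pi)$. Clearly
$$V(\pi)-p_N-q(\pi)\le R(\pi)\le V(\pi). \tag{2}$$

Let $K$ be the final count vector of a trajectory simulated without the coins and cut at $N$. Then $q(\pi)=\mathbb E^\pi[1-\rho(K)]$. Writing $x(K)=\sum_c\lambda K_c/(n_c+\lambda)$, we have
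$$\tfrac12\min\{1,x(K)\}\le1-\rho(K)\le\min\{1,x(K)\}. \tag{3}$$
The left inequality follows from $\rho\le e^{-x}$. For the right one, view the coins for $c$ as draws from a shuffled deck of $n_c$ ordinary cards and $\lambda$ stop cards, and apply a union bound.

**Planners.** The *position* of a run consists of its current state and, for every pair, the list of outcomes used so far. It determines the counts and the elapsed time. By backward induction, each payoff is maximized by a deterministic policy that depends only on the position.

Let $W=(W_c)$ be lists of $n_c$ outcomes. A *planner* is a measurable rule that assigns such a policy $\pi_W$ to $W$ and ignores the order within each list. Its *rehearsal* is the stopped run of $\pi_W$ in which the $i$th use of $c$ returns $W_{c,i}$.

The *best planner* for a payoff maximizes the mean payoff of the rehearsal when each list is in uniformly random order. This is a finite dynamic program over positions. We choose the lowest-numbered action at ties and at positions inconsistent with $W$.

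### 3.2 Modified MC Algorithm

Executing $\pi_W$ directly need not work, since real holding times may never equal stored ones. Instead we insert the real outcomes into the stored lists as they arrive.

A *bank* $B$ contains $3n_c$ independent samples from each $P_c$. Shuffle the samples of each pair and split them into three lists $W_c,D_c,H_c$ of length $n_c$. For each $(c,i)$, toss a fair bit $\sigma_{c,i}$ and form a *slot* $(U^0_{c,i},U^1_{c,i})$ by
$$U_{c,i}^{\sigma_{c,i}}=W_{c,i},\qquad U_{c,i}^{1-\sigma_{c,i}}=D_{c,i}.$$

At counts $k\le n$, the *view* $X$ consists of the used outcomes and the slots $(c,i)$ with $i>k_c$. It does not contain the bits. A *filling* of $X$ chooses one entry from each of these slots and appends the chosen entries to the used outcomes. This gives full lists $W'$.

Let $f_a(s,k,X)$ be the fraction of fillings for which the rehearsal on $W'$, with the coins ignored, arrives at state $s$ with counts $k$ and selects $a$. The planner's *controller* forms the slots as above and repeats the following steps:

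1. **select** $a$ with probability proportional to $f_a(s,k,X)$;
2. **discard** the slot $(c,k_c+1)$, where $c=(s,a)$, if it exists;
3. **append** the real outcome to the used outcomes of $c$.

If all weights vanish, or some $k_c$ exceeds $n_c$, it selects the first action.

The controller is a policy determined by the bank and the planner. If the planner always returns the same policy $\pi$, the controller agrees with $\pi$ throughout a stopped run, because every filling reproduces the path taken so far.

#### Accuracy of Rehearsals

Fix a planner and a payoff. Conditionally on $B$, let $\hat G$ be the mean payoff of the rehearsal and $\hat q$ its probability of being stopped. Let $G$ be the mean payoff of a stopped run of the controller on the real process. All three quantities average over the shuffle.

**Theorem 1** *Fix $n$, $\lambda$, a planner and a payoff. Let $t\ge1$ and $\theta,\eta\in(0,1]$, and put $Z=C(N+1)^C$ and $\ell=t+\ln(Z/\eta)$. With probability at least $1-2e^{-t}$ over the bank,*
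$$|\hat G-G|\le\theta\hat G+\frac{126\,\ell}{\theta\lambda}(\hat q+\eta). \tag{4}$$

**Proof.** Write $h^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. The Hellinger distance $h$ is a metric, does not increase under measurable maps, and satisfies $h^2\le\mathrm{KL}$. We also use a standard consequence of the chain rule and convexity. If $Y_1,\dots,Y_m,X$ are independent under $\mathbb P$, then for every $\mathbb Q$,
$$\sum_{j=1}^m\mathrm{KL}\big(\mathbb Q_{X,Y_j}\,\|\,\mathbb Q_X\otimes\mathbb P_{Y_j}\big)\le\mathrm{KL}(\mathbb Q\|\mathbb P). \tag{5}$$

Let $\mathbb P$ be the law of the bank, shuffle and bits. Let $E$ be an event that depends only on the multiset of samples of each pair, with $\mathbb P(E)\ge e^{-t}$. We first bound the mean error conditionally on $E$.

*Step 1: the next stored outcome is nearly fresh.* Fix $(s,k,a)$ with $k\le n$, and let $c=(s,a)$. Let $F$ be the event that $E$ holds and that the rehearsal, with the coins ignored, arrives at $(s,k)$ and selects $a$. Suppose that $\mathbb P(F)>0$ and $m=n_c-k_c\ge1$. Put
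$$\mathbb Q=\mathbb P(\cdot\mid F),\qquad I=\mathrm{KL}(\mathbb Q\|\mathbb P)=\ln\frac1{\mathbb P(F)},\qquad i=k_c+1.$$
Let $X$ be the view whose used outcomes are the first $k_{c'}$ entries of each $W_{c'}$. Let $X^-$ be $X$ without the slot $(c,i)$. We claim that
$$h^2\big(\mathbb Q_{X^-,W_{c,i}},\ \mathbb Q_{X^-}\otimes P_c\big)\le9I/m. \tag{6}$$

Under $\mathbb P$, the bits of the $m$ unused slots of $c$ are independent of each other and of $X$. Permuting these slots together with their bits preserves $\mathbb P$. It also preserves $F$, because the planner ignores order. So when (5) is applied to these bits, its terms are equal.

Hence the $\mathbb Q$-law of $(X,\sigma_{c,i})$ is within Hellinger distance $\sqrt{I/m}$ of the law in which the bit is fair and independent of $X$. Under the latter law, the selected and unselected entries have the same joint law with $X^-$. Therefore
$$h\big(\mathbb Q_{X^-,W_{c,i}},\mathbb Q_{X^-,D_{c,i}}\big)\le2\sqrt{I/m}.$$

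Next apply (5) to $X^-$ and the $n_c$ entries of $H_c$. Exchanging $D_{c,i}$ with any one of these entries preserves $\mathbb P$, $F$ and $X^-$. It follows that
$$h\big(\mathbb Q_{X^-,D_{c,i}},\mathbb Q_{X^-}\otimes P_c\big)\le\sqrt{I/n_c}\le\sqrt{I/m}.$$
The triangle inequality gives (6).

*Step 2: summing over transitions.* At each transition made by the rehearsal, let $h$ be the distance between $P_c$ and the conditional law of the outcome given $E$ and the current $(s,k,a,X^-)$. Survival of the coins does not change this law, since its probability depends only on the counts. Let $\mathcal H$ be the expected sum of $h^2$ over the rehearsal, given $E$.

For each triple $(s,k,a)$ put $w=\mathbb P(F\mid E)$ and $\alpha=\alpha_c(k_c)$. Then $I\le t+\ln(1/w)$, and $(1-\alpha)/m=\alpha/\lambda$ when $m\ge1$. No transition is made when $m=0$. By (6),
$$\mathcal H\le\frac9\lambda\sum_{s,k,a}\rho(k)\,\alpha\,w\,\big(t+\ln(1/w)\big).$$
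There are at most $Z$ triples, and $\sum\rho\alpha w=\mathbb E[\hat q\mid E]$. Using $w\ln(1/w)\le w\ln(Z/\eta)+\eta/Z$, we obtain
$$\mathcal H\le\frac{9\ell}\lambda\big(\mathbb E[\hat q\mid E]+\eta\big). \tag{7}$$

*Step 3: comparing payoffs.* Divide each step into three moves: selecting the action and discarding the slot, tossing the coin, and receiving the outcome. The *stage* before the first move is $(s,k,X)$. Before each of the other two it is $(s,k,a,X^-)$, labeled by the type of move.

Let $u\in[0,1]$ be the controller's expected payoff on the real process from a given stage. At the end of a run, $u$ is the payoff itself. We evaluate this function along the rehearsal, conditionally on $E$. Its initial mean is $\mathbb E[G\mid E]$ and its final mean is $\mu=\mathbb E[\hat G\mid E]$.

Let $\Delta$ be the increment of $u$ in a move, and let $\delta$ be the mean of $\Delta$ given $E$ and the current stage.

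The bits of the unused slots are independent of $(X,\mathbf 1_E)$. So, given $X$ and $E$, the rehearsal arrives at $(s,k)$ and selects $a$ with probability $\rho(k)f_a(s,k,X)$. Its conditional action law is therefore that of the controller, and $\delta=0$ for the first move. Also $\delta=0$ for the coin toss.

For the third move, $\int\Delta\,dP_c=0$ and $|\Delta|\le1$. Let $\nu$ be the conditional law of the outcome. The identity
$$d\nu-dP_c=2\sqrt{d\nu}\,\big(\sqrt{d\nu}-\sqrt{dP_c}\big)-\big(\sqrt{d\nu}-\sqrt{dP_c}\big)^2$$
gives $|\delta|\le2h(\int\Delta^2d\nu)^{1/2}+h^2$.

Put $b=\mathbb E[\sum|\delta|\mid E]$ and $v=\mathbb E[\sum\Delta^2\mid E]$, with sums over the at most $3N$ moves. Cauchy–Schwarz gives $b\le2\sqrt{\mathcal Hv}+\mathcal H$. Summing $\Delta^2=(u+\Delta)^2-u^2-2u\Delta$ gives $v\le\mu+2b$. This step conditions only on the current stage, so it does not require the rehearsal to be Markov.

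Since $2\sqrt{2\mathcal Hb}\le b/2+4\mathcal H$, we conclude that
$$\big|\mathbb E[\hat G-G\mid E]\big|\le b\le4\sqrt{\mathcal H\mu}+10\mathcal H\le\theta\mu+14\mathcal H/\theta. \tag{8}$$

*Step 4: removing the conditioning.* Take $E$ to be the event that $\hat G-G$ exceeds the right side of (4). It depends only on the multisets of samples. If $\mathbb P(E)\ge e^{-t}$, averaging over $E$ contradicts (7) and (8). The same argument applies to $G-\hat G$. ■

#### Complexity of the Modified Algorithm

The error in (4) is small when rehearsals are rarely stopped. We collect a bank with this property by repeatedly running the controller that tries hardest to be stopped.

Let $J$ be the least integer with $\theta_*=64^{-J}\le\epsilon/10$. Put $\eta=8^{-3J}$, and define $\ell$ as in Theorem 1. The parameter $t$ and a budget $M$ are chosen in the proof below. For $0\le j\le J$, let
$$q_j=8^j\eta,\qquad\lambda_j=64^j\lceil12600\,\ell\rceil.$$
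In particular $q_J=\theta_*$.

At any moment, let $m_c$ be the number of outcomes of $c$ observed so far. Let $n_c$ be the largest power of two with $3n_c\le m_c$, or zero if $m_c<3$. The current bank consists of the first $3n_c$ outcomes of each pair. The algorithm has two parts:

- **Explore.** For $j=0,\dots,J$, set $\lambda=\lambda_j$. While the best planner for the stop payoff has $\hat q\ge q_j$, simulate one trajectory with its controller, without the coins, and update the bank. Abort if more than $M$ trajectories are requested in total.
- **Return** the controller of the best planner for the reward payoff, with $\lambda=\lambda_J$. Return its mean rehearsal payoff $\hat R$ as the estimate of $V^*$.

**Theorem 2** *Let $N\ge SA\ge2$ and $0<\epsilon\le1/2$. On every SMDP satisfying (1), with probability at least $2/3$, the algorithm returns an $\epsilon$-optimal policy and an estimate within $\epsilon$ of $V^*$. It uses at most*
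$$M=O\!\left(\frac{SA\,\big(SA\ln N+\ln(1/\epsilon)\big)}{\epsilon^2}\,\big(1+\sqrt\epsilon\,\ln N\big)\right)$$
*trajectories, where the implied constant is absolute.*

**Proof.** *Good banks.* For each $(n,j)$ consider four planners. Two are the best planners for the two payoffs. The other two are constant, and return policies that maximize $q$ and $R$ on the real process.

Call the bank *good* if all four satisfy (4), both for the stop payoff with $\theta=1/10$ and for the reward payoff with $\theta=\theta_*$. We may draw an infinite i.i.d. sequence of outcomes for each pair in advance. For fixed $(n,j)$, the corresponding bank is then bad with probability at most $16e^{-t}$.

On a good bank, each of the four planners satisfies
$$|\hat q-q|\le\hat q/5+\eta/10, \tag{9}$$
where $q$ is the stop probability of its controller. Hence a controller simulated in phase $j$ has $q\ge0.7q_j$.

When phase $j$ ends, the constant planner maximizing $q$ has $\hat q<q_j$, since it cannot beat the best planner in rehearsal. At that moment,
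$$\sup_\pi q(\pi)\le1.3q_j. \tag{10}$$

*Length of a phase.* For the analysis, halt at the first bad bank. Let $M_j$ be the number of trajectories in phase $j$, and condition on the history up to the start of that phase. Let $m'_c$ be the sample counts at that time.

For $j\ge1$, let $x'$ be the function $x$ in (3) at the end of phase $j-1$. Call a trajectory *typical* if $x'(K)\le1$. By (3) and (10), every policy satisfies
$$\mathbb E\min\{1,x'(K)\}\le2.6q_{j-1}=0.325q_j. \tag{11}$$
In phase $0$, call every trajectory typical.

Let $y_c$ count the outcomes of $c$ in the typical trajectories of the phase, and define
$$\Phi=\sum_c\ln\left(1+\frac{y_c}{m'_c+\lambda_j}\right).$$
At all times $m'_c+y_c+\lambda_j\le6(n_c+\lambda_j)$. So a typical trajectory increases $\Phi$ by at least
$$\ln\left(1+\frac{x(K)}{6\lambda_j}\right)\ge\frac{\min\{1,x(K)\}}{7\lambda_j}.$$
By (3) and (11), the conditional expected increase per trajectory is at least $(0.7-0.325)q_j/(7\lambda_j)$. At the end of the phase, therefore,
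$$\mathbb E\Phi\ge\frac{q_j\,\mathbb EM_j}{21\lambda_j}.$$

For an upper bound, consider $\sum_cy_c/(m'_c+\lambda_j)$. When $j\ge1$, a typical trajectory adds at most $x'(K)/\lambda_{j-1}$ to this sum. By (11), the expected addition per trajectory is at most $21q_j/\lambda_j$. When $j=0$, the addition is at most $N/\lambda_0$.

Put $\gamma_0=N/q_0$, $\gamma_j=21$ for $j\ge1$, and $z=q_j\mathbb EM_j/(C\lambda_j)$. Jensen's inequality gives $\mathbb E\Phi\le C\ln(1+\gamma_jz)$. Thus $z\le21\ln(1+\gamma_jz)$, and so $z=O(\ln\gamma_j)$. Summing over phases,
$$\sum_j\mathbb EM_j=O\Big(C\ell\big(\theta_*^{-3/2}\ln(N/\theta_*)+\theta_*^{-2}\big)\Big)\le\kappa_0\,C\ell\,\frac{1+\sqrt\epsilon\ln N}{\epsilon^2}$$
for an absolute constant $\kappa_0$. Let $M$ be six times the last expression, rounded up. By Markov's inequality, the probability of aborting before meeting a bad bank is at most $1/6$.

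*Choice of $t$.* Put $L=C\ln N+\ln(1/\epsilon)$ and $t=\kappa_1L$ with $\kappa_1\ge1$. Then $\ell=t+O(L)$. At most $(J+1)(2+\log_2(MN))^C$ values of $(n,j)$ can occur. Using $C\ln y\le C\ln C+y$ and $C\le N$, the logarithm of this number is $O(L+\ln\kappa_1)$.

For a sufficiently large absolute $\kappa_1$, all the corresponding banks are good with probability at least $5/6$. This choice gives the stated order of $M$.

*Accuracy.* Suppose the algorithm finishes with good banks. By (9) and (10), each of the four final planners has $\hat q+\eta\le3\theta_*$. Since $\lambda_J\ge12600\ell/\theta_*$, the error (4) for the reward payoff is at most $1.1\theta_*$.

By (1), (2) and (10), $\sup_\pi R(\pi)\ge V^*-\epsilon/2-1.3\theta_*$. The best planner does at least as well in rehearsal as the constant planner maximizing $R$. Therefore the returned estimate $\hat R$ and policy $\hat\pi$ satisfy
$$\hat R\ge V^*-\epsilon/2-2.4\theta_*,\qquad V^*\ge V(\hat\pi)\ge R(\hat\pi)\ge\hat R-1.1\theta_*.$$
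Both claims follow from $\theta_*\le\epsilon/10$. ■

## 4 Lower Bound for MC Decisions in SMDPs

We construct order $SA$ actions, one of which is slightly biased. Detecting the bias of any one action takes order $SA\,\epsilon^{-2}\ln N$ samples. The main difficulty is to make such a well-hidden bias worth order $\epsilon$ in reward while using only $S$ states. We first do this in a game with counters, and then store the counters in the clock. Auxiliary notation in this section is independent of Section 3.

Assume throughout that
$$S\ge47,\qquad A\ge2,\qquad N\ge(100SA)^8,\qquad N^{-SA}\le\epsilon\le1/64. \tag{12}$$
Put $b=\lfloor(S-7)/4\rfloor$ and $d=b(A-1)$. Then $d\ge10$ and $SA/12\le d\le SA/4$. Choose a prime $p\in[N^{1/4}/2,N^{1/4}]$. From (12),
$$p\ge5000(SA)^2\ge10^4d^2,\qquad 3p^3\le N-2,\qquad e^{-p}\le N^{-SA}\le\epsilon.$$

Let $\chi$ be the Legendre symbol modulo $p$. Let $Y$ be the set of integers $0\le y<2p$ with $\chi(y)=1$, so that $|Y|=p-1$.

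### 4.1 A Game with Counters

The game has integer *registers* $x_1,\dots,x_d,w$. Each is represented by two counters, initially zero. Adding $u$ to a register adds $(u,-u)$ to its counters. *Releasing* a register adds $(-2p,-2p)$ to its counters and leaves its value unchanged.

A *menu* is a chain of states. In each state, one action moves along the chain and the other $A-1$ actions are *items*. Play starts in the first menu below.

1. **Commit menu** ($b$ states). Item $j\le d$ adds one to $x_j$ and keeps the state. The chain leads to the arm menu.
2. **Arm menu** ($b$ states). Item $i\le d$, called arm $i$, draws $(j,z)$ from a law $\mu_i$ on $\{1,\dots,d\}\times\{0,\dots,p-1\}$. It adds $z$ to $x_j$, releases every $x_{j'}$ with $j'\ne j$, and moves to the hub. The chain itself leads to the state *dead*.
3. **Hub.** The action *undo* adds one to all of $x_1,\dots,x_d$, subtracts one from $w$, and keeps the state. The action *draw* has the following results:
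   - For each $y\in Y$, with probability $1/p$, it subtracts $y$ from all of $x_1,\dots,x_d$, adds $y$ to $w$, and moves to the decision state.
   - With probability $1/(2p)$ there is an *audit*, which releases all of $x_1,\dots,x_d$ and moves to the clean-up menu.
   - With probability $1/(2p)$ it moves to *dead*.
4. **Decision state.** The action *back* returns to the hub. The action *cash* releases $w$ and moves to the clean-up menu.
5. **Clean-up menu** ($2b+2$ states). For each of the $2d+2$ counters, one item adds one to that counter and keeps the state. The chain leads to the waiting state.
6. **Waiting state.** One action does nothing. Another moves to the state *win*.

Unassigned actions lead to *dead*. The game ends at *win* or *dead*, and it is *won* if *win* is entered with every counter zero. It uses $4b+7\le S$ states. Any remaining states are unreachable.

Clean-up can only increase counters. So a win requires every unreleased register to have value zero when clean-up begins. A register released once or twice, with absolute value at most $2p$, can be cleaned in at most $8p$ moves.

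**Lemma 1** *Condition on the play up to an arm outcome $(j,z)$. Let $u$ be the committed value of $x_j$ plus $z$, and put*
$$\varphi(u)=\tfrac12+\tfrac14\mathbf 1\{\chi(u)=1\}.$$
*No strategy wins with probability greater than $\varphi(u)$. If all committed values are below $p$, some strategy wins at move $N-2$ exactly with probability at least $\varphi(u)-e^{-p}$.*

**Proof.** Until clean-up, $x_j+w=u$. Call a draw a *hit* if it leads to the decision state with $x_j=0$. Call it *decisive* if it is a hit, an audit or a move to *dead*.

An audit can lead to a win only if $w=0$, and cashing can do so only immediately after a hit. So in every won game, the first decisive draw is a hit or an audit with $w=0$. Given the past and given that a draw is decisive, the probability of these results is as follows:

- If $w=0$ and $u\in Y$, it is $\frac{1/p+1/(2p)}{2/p}=\frac34$.
- If $w=0$ and $u\notin Y$, no hit is possible, and it is $\frac12$.
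- If $w\ne0$, only a hit counts. A hit has probability at most $1/p$, and the other decisive results have total probability $1/p$. So it is at most $\frac12$.

Summing over the time of the first decisive draw proves the upper bound.

For the second claim, always draw with $w=0$ and cash on a hit. After any other result $y$, go back and undo $y$ times. Give up after $p^2$ draws. No decisive draw occurs with probability at most $(1-1/p)^{p^2}\le e^{-p}$. Given that one occurs, it is a hit or an audit with probability $\varphi(u)$, since $u<2p$.

In either case, the unreleased register is zero and all the others have absolute value at most $2p$. Clean-up therefore succeeds. The number of moves needed is at most
$$dp+p^2(2p+1)+8p(d+1)+4b+3\le3p^3\le N-2,$$
and any spare moves are spent in the waiting state. ■

### 4.2 Gamma Time Models

Put $\beta=16Np$ and $\zeta=\beta^{-(2d+2)}/8$. For $v\in\mathbb Z^{2d+2}$, let $\psi(v)=\sum_{i=1}^{2d+2}v_i\beta^{-i}$. If $v\ne0$ and all $|v_i|\le\beta/8$, then summing the geometric series and considering the first nonzero entry gives
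$$4\zeta\le|\psi(v)|\le1/4. \tag{13}$$
Each move changes each counter by at most $2p$. So (13) applies to every nonzero counter vector reached within $N$ moves.

We define an SMDP on the states of the game. A move that adds $v$ to the counters has nominal duration $1+\psi(v)$. The state *win* has nominal holding time $2\zeta$ and leads to *dead*. The state *dead* has nominal holding time $2N$ and leads to itself. Set
$$T=N-2+\zeta,\qquad r(s)=\mathbf 1\{s=\textit{win}\}.$$

Multiply every nominal duration by an independent Gamma variable of mean one. Choose their common shape so large that, with probability at least $1-\epsilon/2$, the first $N$ multipliers all differ from one by less than $\zeta/(2N^2)$. Every time density is now a finite mixture of Gammas.

On the event just described, the accumulated timing error is less than $\zeta$. This has three consequences.

- **The trajectory completes within $N$ transitions.** Making $N-1$ game moves passes $T$. If the game ends earlier, at most two further transitions do so. Hence (1) holds.
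- **Each observed duration identifies the counter increment.** This follows from (13), applied to the difference of two increments.
- **We have $s_T=\textit{win}$ exactly when the game is won at move $N-2$.** In that case the nominal entry time is $N-2$, and the stay covers $T$. Any other nominal entry time differs from $N-2$ by at least $4\zeta$, and the stay misses $T$.

Thus a game strategy that wins at move $N-2$ can be executed in the SMDP with a loss of at most $\epsilon/2$. Conversely, a game player can simulate any SMDP policy by generating the multipliers, again with a loss of at most $\epsilon/2$.

#### Complexity of Finding the Biased Arm

**Theorem 3** *Under (12), $M^*(S,A,N,\epsilon)=\Omega(S^2A^2\epsilon^{-2}\ln N)$, with an absolute constant. This holds even if the reward is the indicator of one state and all time densities are finite mixtures of Gammas. The same bound holds for estimating $V^*$ within $\epsilon$ with probability $2/3$.*

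**Proof.** Let $\xi=64\epsilon\le1$. In the *null instance*, every $\mu_i$ is uniform. For an arm $i$ and a vector $\omega\in\{0,\dots,p-1\}^d$, the instance $(i,\omega)$ changes only the law of arm $i$, to
$$\mu_i(j,z)=\frac{1+\xi\,\chi(z+\omega_j)}{dp}.$$
Put
$$v_0=\frac12+\frac{p-1}{8p},\qquad g=\xi\,\frac{p-1}{8p}\ge7\epsilon.$$

*Values.* Whatever is committed, the mean of $\varphi(u)$ under a uniform arm is $v_0$. Under the biased arm it is at most $v_0+g$, with equality when the committed vector is $\omega$.

Let $a_i(\pi)$ be the probability that $\pi$ pulls arm $i$. It does not depend on the instance, and $\sum_ia_i(\pi)\le1$. By Lemma 1 and the embedding above, in instance $(i,\omega)$ we have
$$V(\pi)\le v_0+g\,a_i(\pi)+\epsilon/2,\qquad V^*\ge v_0+g-3\epsilon/2. \tag{14}$$
Every $\epsilon$-optimal policy therefore has $a_i(\pi)\ge1-3\epsilon/g>1/2$. In the null instance, $V^*\le v_0+\epsilon/2$.

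*Detection.* Let $m=\lfloor d\ln p/(2\xi^2)\rfloor$. Let $P_0$ be the law of $m$ uniform outcomes. Let $P_1$ be the law of $m$ outcomes of the biased arm, averaged over a uniform $\omega$.

For $a\not\equiv a'\pmod p$ we have the standard identity $\sum_{z=0}^{p-1}\chi(z+a)\chi(z+a')=-1$. Taking $\omega,\omega'$ independent and uniform,
$$
\begin{aligned}
\mathbb E_{P_0}\left(\frac{dP_1}{dP_0}\right)^2
&=\mathbb E\Big(1+\frac{\xi^2}{dp}\sum_{j,z}\chi(z+\omega_j)\chi(z+\omega'_j)\Big)^m\\
&\le\mathbb E\exp\Big(\frac{m\xi^2}d\,\#\{j:\omega_j=\omega'_j\}\Big)\le(1+p^{-1/2})^d\le e^{1/100}.
\end{aligned}
$$
By Cauchy–Schwarz, the total variation distance between $P_0$ and $P_1$ is below $1/10$.

*Adaptive algorithms.* Suppose an algorithm uses $M\le dm/10$ trajectories and returns $\hat\pi$. Let $L_i$ be its number of pulls of arm $i$. Each trajectory contains at most one pull, so in the null instance
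$$\sum_{i=1}^d\Big(\mathbb EL_i/M+\Pr\big(a_i(\hat\pi)>1/2\big)\Big)\le2.$$
Fix an arm whose summand is at most $2/d$. Then $\Pr(L_i>m)\le1/5$ and $\Pr(a_i(\hat\pi)>1/2)\le1/5$. So the event $\{L_i\le m,\ a_i(\hat\pi)\le1/2\}$ has null probability at least $3/5$.

This event is determined by the first $m$ draws $(j,z)$ of arm $i$, together with independent randomness whose law is the same in the null instance and in every instance $(i,\omega)$. Its probability, averaged over $\omega$, is therefore at least $1/2$. By (14), the algorithm fails with probability at least $1/2$ on some instance.

For estimation, choose an arm with $\mathbb EL_i\le M/d$ in the null instance. Consider the event that $L_i\le m$ and the estimate is at most $v_0+3\epsilon/2$. For a correct estimator, its null probability is at least $2/3-1/10$. On some instance $(i,\omega)$ its probability is then at least $2/3-1/5>1/3$. By (14), such an estimate is wrong there.

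Both tasks therefore require $M>dm/10=\Omega(S^2A^2\epsilon^{-2}\ln N)$. ■

**Corollary 1** *Under (12), the bounds of Theorems 2 and 3 differ by a factor $O(1+\sqrt\epsilon\ln N)$. If also $\epsilon\le(\ln N)^{-2}$, then*
$$M^*(S,A,N,\epsilon)=\Theta\!\left(\frac{S^2A^2\ln N}{\epsilon^2}\right),$$
*and the same holds for estimating $V^*$.*

**Proof.** Under (12), $\ln(1/\epsilon)\le SA\ln N$. ■

#### Extension to Utilities of Accumulated Reward

Consider a time-homogeneous Markov decision process with exactly $N$ steps, in which each pair has an unknown joint law of next state and observed real reward. The objective is $\mathbb E\,\mathcal U(\text{total reward})$ for a known measurable $\mathcal U:\mathbb R\to[0,1]$, which need not be continuous.

**Corollary 2** *The upper bound of Theorem 2 holds for every such $\mathcal U$, under the same restrictions on $S,A,N,\epsilon$. Under (12), the lower bound of Theorem 3 holds for some such $\mathcal U$.*

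**Proof.** Section 3 uses holding times only through the fact that the end of a run and its payoff are determined by the position, the action and the latest outcome. This remains true with rewards in place of holding times, and now $p_N=0$.

For the lower bound, give each game move a reward equal to its nominal duration, with an additional $1/2$ on entering *win*. Make *win* and *dead* absorbing, with reward one per step. By (13), the total equals $N+1/2$ exactly when the game is won. Take $\mathcal U$ to be the indicator of this value. The proof of Theorem 3 then applies unchanged. ■

## 5 Conclusions

For state prediction, the length of the trajectories absorbs the whole effect of the time model. For decisions it does not. In the range of Corollary 1, the required number of trajectories exceeds the familiar $SA/\epsilon^2$ by a factor of order $SA\ln N$. Mixtures of Gammas already force this factor, and no time model satisfying (1) forces more.

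Several questions remain. At constant accuracy, our bounds leave the dependence on $N$ between $\ln N$ and $\ln^2N$. The hard instances use time differences as small as $N^{-\Theta(SA)}$, so smoother time models may admit better rates. The upper bound uses the outcome that passes $T$, which a simulator reports but a censored observation would not. Finally, the algorithm takes exponential time. Since a chain of choices between fixed durations already encodes subset sum, efficient versions will presumably need restrictions on the time models.

## References

[1] Guy Blanc. Subsampling suffices for adaptive data analysis. In *Symposium on Theory of Computing*, 2023.

[2] Yuanlong Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.

[3] Imre Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 12:768–793, 1984.

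[4] Cyrus Derman and Ralph E. Strauch. A note on memoryless rules for controlling sequential control processes. *Annals of Mathematical Statistics*, 37:276–278, 1966.

[5] Ronan Fruit and Alessandro Lazaric. Exploration-exploitation in MDPs with options. In *Artificial Intelligence and Statistics*, 2017.

[6] Xuefeng Gao and Xun Yu Zhou. Square-root regret bounds for continuous-time episodic Markov decision processes. arXiv:2210.00832, 2022.

[7] Kenny Guo, Valentio Iverson, Sahan Wijetunga, and William Chang. Provably efficient reinforcement learning in continuous-time episodic MDPs with Poisson decision epochs. arXiv:2609.23127, 2026.

[8] Christoph Haase and Stefan Kiefer. The odds of staying on budget. In *International Colloquium on Automata, Languages, and Programming*, 2015.

[9] Milos Hauskrecht. Monte-Carlo approximations to continuous-time semi-Markov processes. Technical Report CS-03-02, University of Pittsburgh.

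[10] Nan Jiang and Alekh Agarwal. Open problem: The dependence of sample complexity lower bounds on planning horizon. In *Conference on Learning Theory*, 2018.

[11] Michael Kearns and Satinder Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

[12] Yuanzhi Li, Ruosong Wang, and Lin F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.

[13] Thomas Steinke and Lydia Zakynthinou. Reasoning about generalization via conditional mutual information. In *Conference on Learning Theory*, 2020.

[14] Ruosong Wang, Simon S. Du, Lin F. Yang, and Sham M. Kakade. Is long horizon RL more difficult than short horizon RL? In *Neural Information Processing Systems*, 2020.

[15] Zihan Zhang, Xiangyang Ji, and Simon S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. In *Conference on Learning Theory*, 2022.

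[16] Runlong Zhou, Zihan Zhang, Maryam Fazel, and Simon S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
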